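# Recent History Functional Linear Models with an Unmeasured Time-Varying Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recent history functional linear model when the predictor and the response share an unmeasured time-varying cause. The confounder is one latent process with unknown covariance, uncorrelated with the other disturbances. It enters the predictor additively and acts on the response through its present value and its own recent history. No instrument is available, and each subject may have only two noisy visits. Suppose that follow-up exceeds five window lengths and that the confounder's effect is nondegenerate. We prove that, for Baire-generic covariances, the regression surface is identified nonparametrically up to one real number. It is identified exactly if the confounder has a concurrent effect and the predictor has none. The confounder need not be of low rank or smoother than the predictor. For effects expanded in a fixed finite basis, such as B-splines, with a nowhere vanishing confounder effect, identification holds at any length of follow-up and for almost every covariance. In that model a minimum distance estimator attains the rate $n^{-r/(2r+1)}$ under $r$-smoothness, up to the same real number. In the exactly identified case this rate cannot be improved even by observing the confounder.

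**Keywords:** Cross-covariance; Functional data analysis; Generic identifiability; Minimax rate; Sparse design; Unmeasured confounding

## 1. Introduction

This paper asks whether the effect of one longitudinal process on another can be recovered from sparse data when an unobserved third process drives both. The primary biliary cirrhosis data analyzed by Kim, Şentürk and Li (2011) show why the question matters. Those authors regress prothrombin time on the recent history of serum albumin and interpret the fitted surface as a lagged effect. They also note that both variables are indicators of liver function. Liver function changes over time and is not measured, so it could account for any part of the fitted surface.

Their recent history functional linear model is

$$Y(t)=\alpha(t)+\int_{t-\delta_1}^{t-\delta_2}\beta(s,t)X(s)\,ds+\varepsilon(t). \tag{1}$$

It lies between the varying coefficient model, which uses only $X(t)$, and the functional linear model, which uses the whole trajectory. It is closely related to the historical model of Malfait and Ramsay (2003). Theory for these models usually takes the predictor to be exogenous. Under that assumption, Yao et al. (2005) established consistency for sparse designs, Yan and Yao (2026) obtained minimax prediction rates, and Kneip et al. (2026) showed when concurrent and historical effects can be separated.

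Existing treatments of endogeneity need extra variables or restrict the latent covariance. Florens and Van Bellegem (2015) and Benatia et al. (2017) use instruments, and Miao et al. (2018) use proxies. Interactive fixed effects (Bai, 2009) correspond to a confounder of finite rank. Spectral adjustment (Guan et al., 2023) restricts how confounding varies with frequency, and Geiger et al. (2015) assume a vector autoregression. For the related problem of correlated measurement error, Chakraborty and Panaretos (2017) assume a finite rank predictor and a banded error covariance.

We show that the sliding window in (1) can replace these devices. We allow one latent process, with a nonparametric covariance and its own unknown, time-varying, lagged effect on the response. We exclude feedback from the response to the predictor. There are three main findings.

1. With follow-up longer than five windows and a nondegenerate confounder effect, all regression surfaces compatible with the data lie on one line, for generic covariances. The line reduces to a point when the confounder has a concurrent effect and the predictor has none (Theorem 1).
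2. Neither neighbor of (1) is exactly identified in this way. In Gaussian models with comparable covariances, the varying coefficient model keeps a one-dimensional ambiguity, and the functional linear model in general keeps an infinite-dimensional one (Theorem 2).
3. In the finite basis model of Kim et al. (2011), with a nowhere vanishing confounder effect, identification holds for almost every covariance. Under smoothness conditions, confounding then costs nothing in the rate of estimation (Theorems 4 and 5).

Theorem 3 adds a result that needs no genericity, for constant loadings and a response followed from the onset of exposure.

Several ideas have precedents. Future exposures were used to detect confounding by Flanders et al. (2011). In stationary series, an instantaneous common source contributes only to the real part of a cross-spectrum (Nolte et al., 2004), and the phase of the cross-spectrum constrains errors-in-variables models (Anderson and Deistler, 1984). Our estimating equation is a nonstationary relative of these facts. Separation of sources through nonproportional second moments appears in Belouchrani et al. (1997) and Rigobon (2003), and generic identifiability of latent structure in Allman et al. (2009). To our knowledge, no earlier result covers time-varying regression surfaces together with a nonparametric latent covariance.

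Section 2 describes the model. Section 3 treats identification, Section 4 treats estimation, and Section 5 discusses limitations. Assumptions, proofs and the covariance estimators are in the appendices.

## 2. Data and model

Let $w<T$ be a known upper bound on all lags. The predictor is defined on $[0,T]$ and the response on $\mathcal T=[w,T]$. A *window operator* acts on continuous functions by

$$(Af)(t)=a_0(t)f(t)+\int_{t-w}^{t}a(s,t)f(s)\,ds,\qquad t\in\mathcal T,$$

where $a_0$ and $a$ are square integrable. We call $a_0$ the concurrent part. Window operators form a Hilbert space $\mathcal W$ with $\|A\|^2=\|a_0\|^2+\|a\|^2$.

The confounded model is

$$X=\mu_X+\xi+H,\qquad Y=\mu_Y+B(X-\mu_X)+DH+\varepsilon. \tag{2}$$

The unobserved processes $\xi$, $H$ and $\varepsilon$ have mean zero and are mutually uncorrelated. Their covariances $G_\xi$, $G_H$ and $G_\varepsilon$ are unknown, and the first two are continuous. The target is $B=(\beta_0,\beta)\in\mathcal W$. The operator $D=(\gamma_0,\gamma)\in\mathcal W$ is the unknown direct effect of the confounder $H$. A continuous nonvanishing loading of the confounder on $X$ can be absorbed into $H$. Model (1) is the case $D=0$, $\beta_0=0$, with $\beta$ supported on $\delta_2\le t-s\le\delta_1$.

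Subjects $i=1,\dots,n$ carry independent copies of these processes. Subject $i$ makes $N_i\ge2$ visits at random times $T_{ij}$. We record $X_{ij}=X_i(T_{ij})+e_{ij}$ and, if $T_{ij}\in\mathcal T$, also $Y_{ij}=Y_i(T_{ij})+e'_{ij}$. Under the sampling assumption (A1), two distinct visits determine

$$G(t,s)=\operatorname{cov}\{X(t),X(s)\},\qquad C(t,s)=\operatorname{cov}\{Y(t),X(s)\}.$$

We identify covariance kernels with integral operators, write $^*$ for the adjoint, and write $\preceq$ for the positive semidefinite order. Then

$$G=G_\xi+G_H,\qquad C=BG+DG_H. \tag{3}$$

Normal equations that assume exogeneity omit $DG_H$, so they are in general inconsistent for $B$.

Call $(B',D',G_H')$ a *competitor* if $B',D'\in\mathcal W$, $0\preceq G_H'\preceq G$ and

$$C=B'G+D'G_H'. \tag{4}$$

Every model of the form (2) that generates the same distribution of the data yields a competitor. Competitors may use any lags up to $w$, and their surfaces need not be smooth.

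## 3. Identification

### 3.1. Nonparametric regression surfaces

Some covariances must be excluded. If $G_H=\kappa G$, only $B+\kappa D$ enters (3). The main theorem says that failures of identification are exceptional.

Fix $\nu\in\{0,1,\dots,\infty\}$ and $0\le\eta<1$. Let $\mathcal C_\eta$ be the set of pairs $(G_\xi,G_H)$ of $C^\nu$ covariances with

$$G_\xi\succeq\eta G_H,\qquad G_H\succeq\eta G_\xi,$$

equipped with the $C^\nu$ topology. It is completely metrizable. A subset is *generic* if it contains a countable intersection of dense open sets. For $\eta=0$ the covariances are unrestricted. For $\eta>0$ the two components of the predictor have comparable variance in every direction, so no separation by smoothness is possible.

**Theorem 1**—*Let $T>5w$, and let $D$ have infinite rank on every interval of response times, as in (A2). There is a generic subset of $\mathcal C_\eta$, not depending on $B$ or $G_\varepsilon$, on which every competitor satisfies*

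$$B'=B+cD,\qquad D'=\lambda D$$

*for some real $c$ and $\lambda$. If moreover $\gamma_0\ne0$, and neither $B$ nor $B'$ has a concurrent part, then $\beta'=\beta$.*

In the last case the lags $\delta_1,\delta_2$ are identified too, as the boundaries of the support of $\beta$. The theorem includes $\beta=0$, so a true history effect can be distinguished from an association due entirely to the common cause. When $\gamma_0=0$, the shape of the confounder's effect is still identified, and a sensitivity analysis involves only the number $c$. Serially correlated measurement error in the predictor is the special case $D=-B$.

The proof uses five disjoint windows. For suitable finite rank covariances, they turn the bilinear equation (4) into a linear symmetry condition on a $5\times5$ block matrix. That condition has only trivial solutions, as we show by splitting the complete graph on five vertices into two cycles.

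### 3.2. The role of the sliding window

**Theorem 2**—*Let $(G_\xi,G_H)\in\mathcal C_\eta$ with $\eta>0$, and suppose $G_\varepsilon\succeq\eta DGD^*$. Let $c$ be real and $\Pi$ a symmetric Hilbert–Schmidt operator with $|c|+\|G\|_{\rm op}\|\Pi\|_{\rm op}\le\eta/4$. Then equations (2), with $B$ replaced by*

$$B'=B-cD-DG\Pi,$$

*reproduce the joint covariance of $(X,Y)$ for suitable covariances of the three unobserved processes. In the Gaussian case they reproduce the distribution of the data.*

Taking $\Pi=0$ shows that the line in Theorem 1 cannot be removed in general. In particular, a varying coefficient model with a concurrent confounder is not exactly identified.

In the functional linear model every $\Pi$ is admissible. The ambiguity is then infinite-dimensional whenever $DG$ has infinite rank.

If $T<2w$, all windows contain $I=[T-w,w]$, and $DG\Pi\in\mathcal W$ for every $\Pi$ supported on $I\times I$. Unless $DG$ vanishes on $L^2(I)$, some such $DG\Pi$ has rank one and is not a multiple of $D$. Thus Theorem 1 needs some lower bound on $T/w$.

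### 3.3. Constant loadings

Genericity can be dropped when confounding is concurrent and its loadings are constant. Any number of confounders is then allowed.

**Theorem 3**—*Suppose the response is observed on all of $[0,T]$, and $(Bf)(t)=\int_0^t\beta(s,t)f(s)\,ds$ with $\beta$ square integrable. Let*

$$X=\mu_X+\xi+\sum_jH_j,\qquad Y=\mu_Y+B(X-\mu_X)+\sum_j\kappa_jH_j+\varepsilon,$$

*with finitely many unknown constants $\kappa_j$ and mutually uncorrelated $\xi,\varepsilon,H_1,H_2,\dots$. For every injective $G$, the operator $B$ is the only one of this form that solves $BG-GB^*=C-C^*$.*

## 4. Estimation and asymptotic properties

### 4.1. Proposed estimation algorithm

As in Kim et al. (2011), we now expand the lag dependence in fixed functions $\varphi_1,\dots,\varphi_K$. Put $m=K+1$ and

$$\ell_tf=\Big(f(t),\ \int_0^w\varphi_1(s)f(t-s)\,ds,\ \dots,\ \int_0^w\varphi_K(s)f(t-s)\,ds\Big)^{\rm T}.$$

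We assume

$$(Bf)(t)=b(t)^{\rm T}\ell_tf,\qquad (Df)(t)=d(t)^{\rm T}\ell_tf, \tag{5}$$

with coordinates indexed by $0,\dots,K$. As in (1), $b_0=0$.

The estimating equation eliminates the latent covariance. By (3), $(C-BG)D^*=DG_HD^*$, which is symmetric whatever $G_H$ is. Hence

$$\Psi(b',d')=(C-B'G)D'^*-D'(C^*-GB'^*) \tag{6}$$

vanishes at the true coefficients. We measure its size by

$$\|F\|_*=\sup_I\|F1_I\|_{L^2},$$

where $I$ runs over intervals. In this norm a covariance needs smoothing in only one argument.

Let $\mathcal H^r(L)$ be the Hölder ball defined in Appendix A. Let $\Theta$ consist of the pairs $b',d'\in\mathcal H^1(L)$ with $b'_0=0$ and $\inf_t|d'(t)|\ge1/L$. The algorithm has three steps.

1. Estimate $G$, $C$ and $C^*$ by pooling two visits per subject, as in Appendix C.
2. Substitute these estimates into (6) to obtain $\widehat\Psi$.
3. Choose $(\hat b,\hat d)\in\Theta$ that minimizes $\|\widehat\Psi\|_*$ to within $1/n$, and set $\hat\beta(s,t)=\sum_{k\ge1}\hat b_k(t)\varphi_k(t-s)$.

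### 4.2. Regular covariances and rates of convergence

Let $V(t,s)=\operatorname{cov}(\ell_tX,\ell_sX)$ and $V_H(t,s)=\operatorname{cov}(\ell_tH,\ell_sH)$. Write time arguments of vectors as subscripts. For $\tau\in\{0,1\}$ define

$$\begin{aligned}\Phi_\tau(u,v)(t,s)={}&u_t^{\rm T}V(t,s)(d_s+\tau v_s)-(d_t+\tau v_t)^{\rm T}V(t,s)u_s\\&+d_t^{\rm T}V_H(t,s)v_s-v_t^{\rm T}V_H(t,s)d_s.\end{aligned} \tag{7}$$

By (3), the kernel of $\Psi(b-u,d+v)$ is $\Phi_1(u,v)$, and $\Phi_0$ is its linearization. We call $(G_\xi,G_H)$ *regular* if it satisfies condition (R) of Appendix A. This condition does not involve $b$. It is prevalent in the sense of Hunt et al. (1992): adding polynomial random effects with almost any covariance matrices makes it hold.

**Theorem 4**—*Let $T>w$. Assume (5) and (B1), so that the basis is piecewise analytic, $b$ and $d$ are continuous, and $d$ vanishes nowhere.*

*(a) There is an integer $Q$ with the following property, where $g(t)=(1,t,\dots,t^{Q-1})^{\rm T}$. For all Lipschitz covariances $G^0_\xi,G^0_H$ and Lebesgue almost all positive semidefinite matrices $\Gamma_\xi,\Gamma_H$, the pair*

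$$G_\xi(t,s)=G_\xi^0(t,s)+g(t)^{\rm T}\Gamma_\xi g(s),\qquad G_H(t,s)=G_H^0(t,s)+g(t)^{\rm T}\Gamma_Hg(s)$$

*is regular.*

*(b) For a regular pair, every continuous solution of $\Psi(b',d')=0$ with $d'$ nowhere zero has the form $b'=b+cd$, $d'=\lambda d$.*

The finite basis removes the need for five disjoint windows. This matters for designs like the cirrhosis analysis, where follow-up was 2.5 times the selected window.

**Theorem 5**—*Assume (5), (A1), (B1), the $r$-smoothness and moment conditions (B2), and a regular pair of covariances. Put $\rho_n=n^{-r/(2r+1)}$. Let $b$ range over $\mathcal H^r(L)$ with $b_0=0$, the other components of the model being fixed.*

*(a) Uniformly in $b$,*

$$\inf_c\|\hat b-b-cd\|_{L^2}+\inf_\lambda\|\hat d-\lambda d\|_{L^2}=O_p(\rho_n).$$

*If $d_0\not\equiv0$, then $\|\hat\beta-\beta\|_{L^2}=O_p(\rho_n)$, uniformly in $b$.*

*(b) Suppose also that $EN_i<\infty$ and that the errors $e'_{ij}$ are Gaussian with positive variance. For some $c_0>0$,*

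$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_b\ P\big(\|\tilde\beta-\beta\|_{L^2}\ge c_0\rho_n\big)>0.$$

*This remains true if $\tilde\beta$ may use $d$, the three latent covariances, and the complete trajectories of $X_i$ and $H_i$.*

## 5. Discussion

The sliding window was introduced for interpretability and prediction. The results above show that it also carries enough information to remove a time-varying confounder. The information lies in the cross-covariance outside the window, including covariances with future predictor values, which the usual normal equations discard.

The structure of (2) is essential. If a second latent process with its own window effect were allowed, $\xi$ itself could be declared a confounder and every surface would fit. Feedback from the response is not covered. Proportional covariances, including the unconfounded case $G_H=0$, are not regular, and the constant in Theorem 5 is not claimed to be uniform near them.

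Three questions remain open. For $\eta>0$, the shortest follow-up that suffices in Theorem 1 lies between $2w$ and $5w$, and we have not determined it. We give no rate of estimation outside the finite basis model. Finally, the minimization in Section 4.1 is nonconvex, and we have not studied its computation or finite sample behavior.

## Appendix A. Assumptions

Assumption (A1) concerns sampling and (A2) is used in Theorem 1. The remaining conditions concern the finite basis model.

**(A1)** The counts $N_i\ge2$ are i.i.d. The times $T_{ij}$ are i.i.d. with a positive density $f_T$ on $[0,T]$. The arrays $(e_{ij})$ and $(e'_{ij})$ are each i.i.d. with mean zero and finite variance. Counts, times, trajectories and the two error arrays are mutually independent.

**(A2)** For every interval $J\subset\mathcal T$ of positive length, $\{(Df)|_J:f\in C^\infty[0,T]\}$ is an infinite-dimensional subspace of $L^2(J)$.

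Condition (A2) holds if there is no interval on which $\gamma_0$ vanishes almost everywhere. Indeed, on a subset of $J$ where $|\gamma_0|$ is bounded above and away from zero, $D$ is a noncompact multiplication operator plus a compact one. It also holds if $\gamma_0=0$, $\gamma$ vanishes on one side of a line $t-s=\delta$, and the support of $\gamma$ contains that line. In that case, functions supported near distinct points of the line give triangular systems of any size.

For $r\ge1$, let $\mathcal H^r(L)$ contain the functions whose derivatives of order up to $\lceil r\rceil-1$ are bounded by $L$, the highest being Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.

**(B1)** The functions $\varphi_k$ are linearly independent in $L^2$, vanish outside $[0,w]$, have bounded variation, and are real analytic off a finite set of knots. The functions $b,d$ are continuous, and $d(t)\neq0$ for all $t$.

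**(B2)** For known $r\ge1$ and $L$, the functions $b,d,\mu_X,\mu_Y,f_T,G_\xi,G_H$ belong to $\mathcal H^r(L)$, and $|d|\ge1/L$, $f_T\ge1/L$. The fourth moments of $\xi(t),H(t),\varepsilon(t)$ and the measurement errors are uniformly bounded.

**(R)** There are anchor times $t_1,\dots,t_p\in\mathcal T$ with the following two properties.

- **(R1)** Let $\tau\in\{0,1\}$. Suppose that $\Phi_\tau(u,v)(t_i,t_j)=0$ for all $i<j$ and that $d+\tau v\ne0$ at every anchor. Then there are constants $c,\lambda$ such that $(u,v)=(cd,\lambda d)$ at every anchor.
- **(R2)** For each $t\in\mathcal T$ and each nonzero $(x,y)\in\mathbb R^{2m}$, some $j$ has $\{x^{\rm T}V(t,t_j)-y^{\rm T}V_H(t,t_j)\}\,d(t_j)\neq0$.

## Appendix B. Proofs

**Lemma 1**—*Consider pairs $(\Gamma,\Lambda)$ of symmetric $5q\times5q$ matrices, divided into $q\times q$ blocks. Outside the zero set of a nonzero polynomial, both of the following hold.*

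*(i) The $4q$ rows of $\Gamma$ and $\Lambda$ belonging to any two block indices are linearly independent.*

*(ii) If $R,S$ are block diagonal and $R\Gamma+S\Lambda$ is symmetric, then $R$ and $S$ are multiples of the identity.*

*Proof.* Each requirement says that a matrix depending linearly on $(\Gamma,\Lambda)$ has its largest possible rank. For (ii), this uses the fact that multiples of the identity are always solutions. It therefore suffices to give one example for each requirement.

For (i) with indices $1,2$, take $\Gamma=I$ and let $\Lambda$ be the permutation matrix exchanging block 1 with 3 and block 2 with 4. Other pairs follow by relabeling.

For (ii), let $Z$ be the $q\times q$ matrix with ones on the superdiagonal and zeros elsewhere. Set

$$\Gamma_{11}=\Gamma_{12}=\Gamma_{23}=\Gamma_{34}=\Gamma_{45}=I,\qquad\Gamma_{51}=Z,$$

$$\Lambda_{22}=\Lambda_{24}=\Lambda_{41}=\Lambda_{13}=\Lambda_{35}=I,\qquad\Lambda_{52}=Z.$$

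Complete both matrices by symmetry and by zeros. They occupy disjoint sets of blocks, so $R\Gamma$ and $S\Lambda$ must each be symmetric. Symmetry of $R\Gamma$ means $R_i\Gamma_{ij}=\Gamma_{ij}R_j^{\rm T}$ for all $i,j$. The identity blocks force all $R_i$ to equal one symmetric matrix. Block $(5,1)$ makes it commute with $Z$, so it is upper triangular Toeplitz, and hence scalar. The argument for $S$ is the same. ∎

### Proof of Theorem 1

Put $U=B-B'$. Equation (4) becomes

$$UG+DG_H=D'G_H', \tag{B.1}$$

which does not involve $B$.

Let $M$ range over positive integers and $E$ over a countable dense subset of $D^\perp\subset\mathcal W$. Let $\mathcal F_{M,E}$ be the set of pairs in $\mathcal C_\eta$ for which (B.1) has a solution satisfying

$$0\preceq G_H'\preceq G,\qquad\|U\|,\|D'\|\le M,\qquad|\langle U,E\rangle|+|\langle D',E\rangle|\ge1.$$

Outside the union of these sets, $U$ and $D'$ are multiples of $D$. We show that each $\mathcal F_{M,E}$ is closed and has dense complement.

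*Step 1: closedness.* Take a convergent sequence in $\mathcal F_{M,E}$, with associated solutions. The condition $0\preceq G_H'\preceq G$ gives

$$|G_H'(t,s)-G_H'(t',s)|^2\le\{G(t,t)-2G(t,t')+G(t',t')\}\,G(s,s).$$

The kernels $G_H'$ are therefore bounded and equicontinuous. Along a subsequence they converge uniformly, while $U$ and $D'$ converge weakly. Since $\|Af\|_{L^2}\lesssim\|A\|\|f\|_\infty$, equation (B.1) and all the constraints pass to the limit.

*Step 2: finitely many test functions suffice.* Let $g_l(t)=t^{l-1}$. We claim that there is $q_0$ with the following property. If $\|A\|\le M$, $c\in\mathbb R$, and continuous functions $\tilde g_l$ satisfy

$$\|\tilde g_l-g_l\|_\infty\le1/q_0,\qquad A\tilde g_l=cD\tilde g_l\qquad(l\le q_0),$$

then $|\langle A,E\rangle|<1/2$.

Otherwise choose a counterexample for each $q_0$. Some $Dg_l$ is nonzero, so the constants $c$ stay bounded as $q_0\to\infty$. A subsequential limit, weak for $A$, satisfies $(A-cD)g_l=0$ for all $l$. For almost every $t$, the signed measure defining $(A-cD)f(t)$ then annihilates all polynomials, so $A=cD$. This contradicts $|\langle A,E\rangle|\ge1/2$.

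*Step 3: a localized approximation.* Since $T>5w$, there are disjoint closed intervals $W_1<\dots<W_5$ in $[0,T]$, each longer than $w$. Let $J_i=\{t:[t-w,t]\subset W_i\}$. Let $\mathcal S_i$ be the space of smooth functions vanishing on $[0,\max W_{i-1}]$ and on $[\min W_{i+1},T]$, omitting the undefined condition when $i=1$ or $5$. Two facts follow from the construction.

- On a window ending in $J_i$, all functions in $\mathcal S_j$ with $j\neq i$ vanish.
- On an arbitrary window, at most two of the five spaces contain functions that do not vanish.

Choose $\chi_i\in\mathcal S_i$ with $\sum_i\chi_i=1$. Necessarily $\chi_i=1$ on $W_i$.

Start from any pair in $\mathcal C_\eta$. Tensor Bernstein approximation converges in $C^\nu$ and preserves the order $\preceq$. We may thus assume that both kernels are linear combinations of $g_k(t)g_l(s)$, $k,l\le q$, for some $q\ge q_0$.

By (A2) and multiplication by $\chi_i$, there are $h_{i1},\dots,h_{iq}\in\mathcal S_i$ whose images under $D$ are independent on $J_i$. Put $f_{il}=\chi_ig_l+\epsilon h_{il}$. The Gram determinant of $(Df_{il})_{l\le q}$ in $L^2(J_i)$ is a polynomial in $\epsilon$ with nonzero leading coefficient. These images are therefore independent for all small $\epsilon>0$. It follows that all $5q$ functions $f_{il}$ are independent. Collect them in a column $\mathbf f$, in five blocks.

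The functions $\tilde g_l=\sum_if_{il}$ tend to $g_l$ in $C^\infty$ as $\epsilon\to0$. Take $\epsilon$ small enough for Step 2, and replace $g_l$ by $\tilde g_l$ in both kernels. This gives an arbitrarily close pair of the form

$$G_\xi(t,s)=\mathbf f(t)^{\rm T}\Gamma_\xi\mathbf f(s),\qquad G_H(t,s)=\mathbf f(t)^{\rm T}\Lambda\mathbf f(s),$$

with $\Gamma_\xi\succeq\eta\Lambda$ and $\Lambda\succeq\eta\Gamma_\xi$. These inequalities define a convex cone of positive semidefinite pairs with $(I,I)$ in its interior. After one more small perturbation within the cone, $\Gamma=\Gamma_\xi+\Lambda$ and $\Lambda$ satisfy Lemma 1.

*Step 4: this pair is not in $\mathcal F_{M,E}$.* Consider a solution of (B.1) with $0\preceq G_H'\preceq G$. Every finitely supported signed measure that annihilates $\mathbf f$ has zero variance under $G$, and hence annihilates each $G_H'(\cdot,s)$. Therefore $G_H'(t,s)=\mathbf f(t)^{\rm T}\Lambda'\mathbf f(s)$ for a symmetric matrix $\Lambda'$.

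Define row vectors $x(t)=(U\mathbf f)(t)^{\rm T}$, $y(t)=(D\mathbf f)(t)^{\rm T}$ and $y'(t)=(D'\mathbf f)(t)^{\rm T}$. Equation (B.1) reads

$$x(t)\Gamma+y(t)\Lambda=y'(t)\Lambda'\qquad\text{for almost every }t. \tag{B.2}$$

For $t\in J_i$ the three vectors are supported in block $i$, and the $y(t)$ span that block. By Lemma 1(i), the left sides of (B.2) for $t\in J_i$ span a space of dimension at least $q$. The right sides lie in the span of the $q$ rows of $\Lambda'$ in block $i$. The two spaces must coincide. Each of those rows is therefore a combination of the rows of $\Gamma$ and $\Lambda$ in block $i$.

Applying this for all $i$ gives $\Lambda'=R\Gamma+S\Lambda$ with $R,S$ block diagonal. Since $\Lambda'$ is symmetric, Lemma 1(ii) yields $\Lambda'=c_1\Gamma+c_2\Lambda$. For almost every $t\in\mathcal T$, (B.2) now becomes

$$\{x(t)-c_1y'(t)\}\Gamma+\{y(t)-c_2y'(t)\}\Lambda=0.$$

The vectors in braces are supported in the same two blocks, so both vanish by Lemma 1(i). As $y\neq0$, we have $c_2\neq0$. On the span of $\mathbf f$, which contains the $\tilde g_l$, it follows that $D'=c_2^{-1}D$ and $U=c_1c_2^{-1}D$. If $\|U\|,\|D'\|\le M$, Step 2 gives $|\langle U,E\rangle|+|\langle D',E\rangle|<1$, as required.

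This proves the first assertion. If $B$ and $B'$ have no concurrent part, then $c\gamma_0=0$, which proves the second. ∎

### Proof of Theorem 2

Let $R=cI+G\Pi$, $\rho=|c|+\|G\|_{\rm op}\|\Pi\|_{\rm op}$ and $\|f\|_G^2=\langle f,Gf\rangle$. Then $RG$ is symmetric and $\|R^*f\|_G\le\rho\|f\|_G$, so $-\rho G\preceq RG\preceq\rho G$. Both $G_\xi$ and $G_H$ dominate $\eta G/2$. Hence

$$G_H'=G_H+RG,\qquad G_\xi'=G_\xi-RG$$

are covariances with sum $G$. With $B'=B-DR$ we have $B'G+DG_H'=C$.

Take the means to be zero. In the new model, $Y'-BX'=D(H'-RX')+\varepsilon'$. The covariance of $H'-RX'$ is $G_H+F$, where

$$F=RG-RG_H'-G_H'R^*+RGR^*.$$

Since $0\preceq G_H'\preceq G$, the Cauchy–Schwarz inequality gives $F\preceq(3\rho+\rho^2)G\preceq\eta G$. Thus $G_\varepsilon'=G_\varepsilon-DFD^*$ is a covariance. With this choice $(X',Y'-BX')$ and $(X,Y-BX)$ have the same joint covariance. ∎

### Proof of Theorem 3

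The kernel $C-BG=\sum_j\kappa_jG_{H_j}$ is symmetric, so $B$ is a solution. The difference $U$ of two solutions satisfies $UG=GU^*$. Thus $A=U^*$ is symmetric for the inner product $\langle f,Gg\rangle$.

We use the argument of Lax (1954). If $\|f\|_G=1$, then $\|A^kf\|_G^2\le\|A^{2k}f\|_G$ for every $k$. Iterating,

$$\|Af\|_G^{2^j}\le\|A^{2^j}f\|_G\le\|G\|_{\rm op}^{1/2}\,\|A^{2^j}\|_{\rm op}\,\|f\|_{L^2}.$$

A Volterra operator with square integrable kernel has spectral radius zero. Taking $2^j$-th roots and letting $j\to\infty$ gives $\|Af\|_G=0$. Injectivity of $G$ implies $U=0$. ∎

### Proof of Theorem 4

*Choice of anchors and of $Q$.* Let $p=8m+1$. Choose distinct interior points $t_1,\dots,t_p$ of $\mathcal T$ such that the sets $t_i-\{\text{knots}\}$ are disjoint. We first check that the $mp$ coordinate functionals of $\ell_{t_1},\dots,\ell_{t_p}$ are independent.

In a vanishing combination the point masses have zero coefficients. What remains is $\sum_i\phi_i(t_i-\cdot)=0$ almost everywhere, with each $\phi_i$ in the span of the $\varphi_k$. Near a knot of one summand, all other summands are analytic. Each $\phi_i$ therefore agrees almost everywhere with an analytic function on $\mathbb R$ of compact support, and so is zero.

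Choose $Q$ so that these $mp$ functionals remain independent on polynomials of degree below $Q$. By continuity and compactness, we may enlarge $Q$ so that the $m\times Q$ matrix $P_t=\ell_tg^{\rm T}$ has rank $m$ for every $t\in\mathcal T$. With $\Gamma=\Gamma_\xi+\Gamma_H$,

$$V(t,s)=V^0(t,s)+P_t\Gamma P_s^{\rm T},\qquad V_H(t,s)=V_H^0(t,s)+P_t\Gamma_HP_s^{\rm T},$$

where $V^0,V_H^0$ come from the unperturbed covariances. It suffices to prove (R) for almost every pair of symmetric matrices $(\Gamma,\Gamma_H)$.

*Condition (R1).* The affine map from $(\Gamma,\Gamma_H)$ to the array $\{V(t_i,t_j),V_H(t_i,t_j)\}_{i<j}$ is onto. We need only show that the bad arrays form a null set.

In this paragraph and the next, subscripts denote values at anchors. Fix $z=(u_i,v_i)_{i\le p}$ with all $d_i+\tau v_i\ne0$. Equation $(i,j)$ is a linear form in $V(t_i,t_j)$ and $V_H(t_i,t_j)$, with coefficient matrices

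$$u_i(d_j+\tau v_j)^{\rm T}-(d_i+\tau v_i)u_j^{\rm T}\qquad\text{and}\qquad d_iv_j^{\rm T}-v_id_j^{\rm T}.$$

The second vanishes exactly when $v_i=\lambda d_i$ and $v_j=\lambda d_j$ for a common $\lambda$. In that case $1+\tau\lambda\ne0$, and the first vanishes exactly when $u_i=cd_i$ and $u_j=cd_j$ for a common $c$. Thus vanishing of the form partitions the anchors into classes, and $z$ violates the conclusion of (R1) exactly when there are $k\ge2$ classes.

Fix such a partition, with class sizes $p_1,\dots,p_k$. The corresponding $z$ form a semialgebraic set of dimension at most $2mk$, because a singleton has at most $2m$ parameters and a larger class has two. The number of pairs in different classes is

$$\tfrac12\sum_lp_l(p-p_l)\ge\tfrac12p(k-1)\ge\tfrac14pk>2mk.$$

For each $z$ these pairs impose independent linear conditions on the array, since they involve disjoint variables. The set of solutions $(z,\text{array})$ therefore has smaller dimension than the space of arrays, and its projection is null. There are finitely many partitions and two values of $\tau$, so (R1) holds almost everywhere.

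*Condition (R2).* For $t\in\mathcal T$ and $|(x,y)|=1$, let $\zeta(t,x,y)\in\mathbb R^p$ collect the expressions in (R2). It is affine in $(\Gamma,\Gamma_H)$. The vectors $P_{t_j}^{\rm T}d(t_j)$ are independent, and at least one of $P_t^{\rm T}x$, $P_t^{\rm T}y$ is nonzero. A symmetric matrix can map a nonzero vector to any vector, so this affine map is onto. By compactness, the $p$th singular value of its linear part is bounded below uniformly in $(t,x,y)$.

Restrict the matrices to a bounded set. For fixed $(t,x,y)$, those with $|\zeta|\le\epsilon$ have measure $O(\epsilon^p)$. The function $\zeta$ is uniformly Lipschitz in $(t,x,y)$, whose domain has an $\epsilon$-net of size $O(\epsilon^{-2m})$. The matrices for which $\zeta$ has a zero thus have measure $O(\epsilon^{p-2m})$ for every small $\epsilon$. They form a null set, which proves (a).

*Part (b).* We prove the following for both values of $\tau$, for continuous $u,v$ with $d+\tau v$ nowhere zero:

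$$\Phi_\tau(u,v)=0\quad\Longrightarrow\quad(u,v)=(cd,\lambda d)\ \text{ for some constants }c,\lambda. \tag{B.3}$$

By (R1) the conclusion holds at the anchors, with $1+\tau\lambda\ne0$. For arbitrary $t$, the equation at $(t,t_j)$ is then

$$\big[\{(1+\tau\lambda)u_t-c(d_t+\tau v_t)\}^{\rm T}V(t,t_j)-(v_t-\lambda d_t)^{\rm T}V_H(t,t_j)\big]d(t_j)=0.$$

By (R2), $v_t=\lambda d_t$ and $(1+\tau\lambda)(u_t-cd_t)=0$. This proves (B.3), and the case $\tau=1$ gives (b). ∎

### Proof of Theorem 5

Unmarked norms are $L^2$ norms.

*Step 1: linear stability.* We show that for some $c_*>0$,

$$\|\Phi_0(z)\|_*\ge c_*\|z\|\qquad\text{whenever }z=(u,v),\ u\perp d,\ v\perp d. \tag{B.4}$$

Let $a(t,s)\in\mathbb R^{2m}$ stack $V(t,s)d_s$ and $-V_H(t,s)d_s$. Then

$$\Phi_0(z)(t,s)=a(t,s)^{\rm T}z_t-a(s,t)^{\rm T}z_s.$$

By (R2) and uniform continuity, there are short intervals $I_j\ni t_j$ such that the matrix $A(t)$ with rows $\int_{I_j}a(t,s)^{\rm T}ds$ has full column rank for every $t$. It has a continuous left inverse $A^+(t)$. We may write

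$$\big(\Phi_0(z)1_{I_j}\big)_{j\le p}=Az-\mathcal Kz,$$

where $\mathcal K$ is an integral operator with continuous kernel.

Suppose (B.4) fails. Take admissible $z_k$ with $\|z_k\|=1$ and $\|\Phi_0(z_k)\|_*\to0$, converging weakly to $z$. Compactness of $\mathcal K$ shows that $z_k\to z=A^+\mathcal Kz$ strongly. Hence $z$ is continuous, $\|z\|=1$ and $\Phi_0(z)=0$. By (B.3) and orthogonality $z=0$, a contradiction.

*Step 2: global stability.* For $(b',d')\in\Theta$ and $u=b-b'$, put

$$\operatorname{dist}(u,d')=\inf_c\|u-cd\|+\inf_\lambda\|d'-\lambda d\|.$$

We claim that, uniformly in $b$ and $(b',d')$,

$$\operatorname{dist}(u,d')\lesssim\|\Psi(b',d')\|_*. \tag{B.5}$$

Otherwise take $(u_k,d'_k)$ whose kernels $\Psi_k$ satisfy $\|\Psi_k\|_*<\operatorname{dist}(u_k,d_k')/k$. By the Arzelà–Ascoli theorem a subsequence converges uniformly. By Theorem 4(b) its limit is $(cd,\lambda d)$, and $\lambda\neq0$. Define

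$$c_k=\frac{\langle u_k,d\rangle}{\|d\|^2},\qquad\lambda_k=\frac{\langle d_k',d\rangle}{\|d\|^2},\qquad z_k=\Big(u_k-\frac{c_kd_k'}{\lambda_k},\ \frac{d_k'}{\lambda_k}-d\Big).$$

Both components of $z_k$ are orthogonal to $d$. Also $z_k\to0$ and $\operatorname{dist}(u_k,d_k')\lesssim\|z_k\|$.

The kernel $\Psi$ is linear in $d'$ and is unchanged when a multiple of $d'$ is added to $u$. Thus $\Psi_k=\lambda_k\Phi_1(z_k)$. By (7), $\|\Phi_1(z)-\Phi_0(z)\|_*\lesssim\|z\|^2$. Now (B.4) gives $\|\Psi_k\|_*\gtrsim\|z_k\|$ for large $k$, a contradiction.

*Step 3: upper bound.* A function $g$ of bounded variation is a difference of monotone functions, whose level sets are intervals. Hence

$$\|Fg\|\lesssim\|F\|_*\{\sup|g|+\operatorname{TV}(g)\}$$

for the integral operators and their empirical versions used here. Uniformly over $\Theta$ and intervals $I$, the functions $B'^*1_I$ and $D'^*1_I$ have bounded supremum and variation. The operators $B',D'$ are also uniformly bounded on $L^2$. By (6) and Lemma 2 of Appendix C,

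$$\sup_\Theta\|\widehat\Psi-\Psi\|_*=O_p(\rho_n).$$

Since $(b,d)\in\Theta$ and $\Psi(b,d)=0$, approximate minimization gives

$$\|\Psi(\hat b,\hat d)\|_*\le2\sup_\Theta\|\widehat\Psi-\Psi\|_*+1/n.$$

The first assertion of (a) follows from (B.5). Because $\hat b_0=b_0=0$, we have $|c|\,\|d_0\|\le\|\hat b-b-cd\|$. If $d_0\not\equiv0$, the minimizing $c$ is therefore $O_p(\rho_n)$. Independence of the $\varphi_k$ gives $\|\hat\beta-\beta\|\asymp\|\hat b-b\|$, which proves the second assertion.

*Step 4: lower bound.* Reveal all trajectories $\xi_i,H_i,\varepsilon_i$, whose law does not depend on $b$. Given these and the visit times, the responses are independent Gaussians with a common variance $\sigma^2$. The Kullback–Leibler divergence between $b$ and $b'$ is

$$\frac{nEN_1}{2\sigma^2}\int_{\mathcal T}(b_t-b_t')^{\rm T}V(t,t)(b_t-b_t')f_T(t)\,dt\lesssim n\|b-b'\|^2.$$

Let $h=n^{-1/(2r+1)}$. In coordinate 1, place disjoint smooth bumps of width $h$ and height $\kappa h^r$, each switched on or off. For small $\kappa$ these functions lie in $\mathcal H^r(L)$. The Varshamov–Gilbert bound selects at least $\exp(c/h)$ of them, with mutual distances of order $\kappa h^r$. Their divergences are $O(\kappa^2/h)$. For small $\kappa$, Fano's inequality bounds the probability of selecting the wrong one away from zero (Tsybakov, 2009, Chapter 2). This proves (b). ∎

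## Appendix C. Estimation procedures

Let $h=n^{-1/(2r+1)}$. On $[0,T]$ or $\mathcal T$, as appropriate, take equal cells of length comparable to $h$. Let $\pi_h(t,t')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree below $r$. Then $\|\pi_h(\cdot,t')\|^2\lesssim h^{-1}$, and the approximation error on $\mathcal H^r(L)$ is $O(h^r)$. Any term below that requires a response outside $\mathcal T$ is set to zero.

Split the subjects into two halves. On the first half, estimate $f_T$ by the average of $\pi_h(\cdot,T_{i1})$, clipped to $[1/L,L]$. For $Z\in\{X,Y\}$, estimate $\mu_Z$ by the average of $\pi_h(\cdot,T_{i1})Z_{i1}$, divided by $\hat f_T$ and clipped to $[-L,L]$. The bounds above show that these estimators have mean squared $L^2$ error $O\{h^{2r}+(nh)^{-1}\}=O(\rho_n^2)$.

Let $F(t,s)=\operatorname{cov}\{Z(t),Z'(s)\}$. The choices $(Z,Z')=(X,X)$, $(Y,X)$ and $(X,Y)$ give $G$, $C$ and $C^*$. Using the $n'$ subjects in the second half, define

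$$\widehat Fg=\frac1{n'}\sum_iS_i\,g(T_{i2}),\qquad S_i=\pi_h(\cdot,T_{i1})\,\frac{\{Z_{i1}-\hat\mu_Z(T_{i1})\}\{Z'_{i2}-\hat\mu_{Z'}(T_{i2})\}}{\hat f_T(T_{i1})\hat f_T(T_{i2})}.$$

**Lemma 2**—*Under (5), (A1), (B1) and (B2), $\|\widehat F-F\|_*=O_p(\rho_n)$ in all three cases, uniformly in $b$.*

*Proof.* Condition on the first half and write $\omega=f_T/\hat f_T$. The expectation of $\widehat F$ is the projection, in $t$, of the kernel

$$\omega(t)\omega(s)\big[F(t,s)+(\mu_Z-\hat\mu_Z)(t)\,(\mu_{Z'}-\hat\mu_{Z'})(s)\big].$$

This kernel is within $O_p(\rho_n)$ of $F$ in $L^2$, and hence in $\|\cdot\|_*$. By (3) and (B2), the functions $F(\cdot,s)$ lie in a fixed Hölder ball of order $r$. Projection therefore adds an error $O(h^r)$.

For the stochastic term, the fourth moment condition gives $E\|S_i\|^2\lesssim h^{-1}$. Symmetrize with independent random signs and order the subjects by $T_{i2}$. Given the data, the sum over any interval is a difference of two partial sums of a Hilbert space valued martingale. Doob's inequality yields

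$$E\|\widehat F-E\widehat F\|_*^2\lesssim n^{-1}E\|S_i\|^2\lesssim(nh)^{-1}=\rho_n^2.$$

All constants are uniform in $b$. ∎
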